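# SIZE-INDEPENDENT STABILITY OF MINIMIZING SETS IN LIPSCHITZ LATTICE PROBLEMS, AND AN EXCEPTION IN THE PLANE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson gave conditions under which a compact complete local minimizing set is stable under small perturbations. We ask when the tolerable error in each term of a large problem is independent of the number of terms. We consider sums of uniformly Lipschitz nearest-neighbor terms on $\mathbb Z^d$, minimized over a product of compact sets, with uniform growth of order $p>1$ away from the solution set. Convexity, differentiability and uniqueness are not assumed. We prove that size-independent stability in the maximum norm holds throughout this class if and only if
$$(d-1)p\le d\qquad\text{and}\qquad (d,p)\ne(2,2).$$
In the exceptional case, quadratic growth in the plane, a unique minimizer is stable but a minimizing set need not be. For each $\alpha\in(0,1)$, errors of order $N^{-\alpha}$ in the $N$ terms can remove every local minimizer at distance less than $1-\alpha$ from the set. We apply the positive results to local minimization under convex constraints with a uniform Slater point.

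AMS Subject Classification: 90C31, 90C26, 90C06

Key Words: Stability, complete local minimizing sets, non-isolated minimizers, growth conditions, large-scale optimization.

## SIGNIFICANCE AND EXPLANATION

A large optimization model is often assembled from many small pieces, one for each time period or grid point. Every piece contains some error, so the total error is large even when the individual errors are small. One would like to know that a solution of the inaccurate model is nevertheless close, in every coordinate, to a single solution of the accurate one.

We decide when this is guaranteed for Lipschitz grid models that satisfy a uniform growth condition on a product set. Under quadratic growth it is guaranteed for models indexed by time. On a planar grid it is guaranteed when the solution is unique, but it can fail when there are many solutions.

## 1. Introduction.

The stability theory of Robinson [10] requires neither derivatives nor isolated solutions. Its basic object is a *complete local minimizing set* (CLM set): a nonempty subset $M$ of an open set $G$ that is exactly the set of minimizers over $\operatorname{cl}G$. Under compactness and semicontinuity hypotheses, slightly perturbed problems have CLM sets near $M$ [10, Th. 4.3]. A growth condition turns this into a Hölder estimate; see Klatte [4] and Bonnans and Shapiro [1].

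These results concern one problem of fixed size. If the objective has $N$ terms, each known to within $\delta$, growth of order $p$ gives a displacement of order at most $(N\delta)^{1/p}$. This is informative only when $\delta$ is small compared with $1/N$.

Sparsity is known to help for well-behaved isolated solutions. Shin, Anitescu and Zavala [11] proved that sensitivity decays exponentially with distance in the graph of the problem. Their constants are independent of size under uniform bounds, uniform linear independence and uniform strong second-order sufficiency. Rebeschini and Tatikonda [8] studied locality for smooth, strongly convex network flow problems. These theorems do not cover non-isolated solutions.

Such solutions bring a new difficulty. A perturbed minimizer may resemble some solution on every piece of the grid without resembling any one solution on all of it.

We determine when size-independent stability holds for uniformly Lipschitz lattice problems whose growth condition holds on a product set. The answer (Theorem 4.4) is that it holds exactly when $(d-1)p\le d$ and $(d,p)\neq(2,2)$. The inequality is the condition that $\mathbb Z^d$ be parabolic for the exponent conjugate to $p$ [7], and it governs resemblance on pieces. The exception comes from fitting the pieces together. It does not occur at the critical exponent $p=d/(d-1)$ in any dimension $d\ge3$.

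To fit the pieces together we run a proximal iteration from the perturbed minimizer and show that its steps are summable in the maximum norm. Fast convergence of proximal methods under an error bound is an old idea [6]. So is the derivation of Caccioppoli inequalities from minimality alone [3]. Our estimate combines the two.

Section 2 gives a local inequality for one proximal step, and Section 3 derives stability from it. Section 4 constructs the counterexamples and completes the classification. Section 5 treats local minimizers of constrained problems.

## 2. Lattice problems and proximal steps.

Fix $d\ge1$ and $p>1$, and put $q:=p/(p-1)$. The condition $(d-1)p\le d$ is equivalent to $q\ge d$. For $i\in\mathbb Z^d$ let $|i|$ be the maximum norm, and let $N_j:=\{i:|i-j|\le1\}$.

Let $\Lambda\subset\mathbb Z^d$ have $N<\infty$ elements. Each site $i\in\Lambda$ carries a nonempty compact metric space $X_i$ of diameter at most $1$, whose metric we write as $|x_i-y_i|$. For $i\notin\Lambda$ we let $X_i$ be a point. On $X:=\prod X_i$ define
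$$\|x-y\|:=\max_i|x_i-y_i|,\qquad D_S(x,y):=\sum_{i\in S}|x_i-y_i|^p .$$
The symbol dist always refers to $\|\cdot\|$.

DEFINITION 2.1: Let $F=\sum_{j\in\Lambda}f_j$ be a real function on $X$ with set of minimizers $M$, and put $E_S(x):=\min_{m\in M}D_S(x,m)$. We call $F$ a *lattice problem with constants* $(d,p,L,\mu)$, where $L,\mu>0$, if for all $x,y\in X$ and $j\in\Lambda$,
$$|f_j(x)-f_j(y)|\le L\sum_{i\in N_j}|x_i-y_i|, \tag{2.1}$$
$$F(x)\ge\min F+\mu E_\Lambda(x). \tag{2.2}$$

The points of $M$ need not minimize the individual terms, and $M$ need not be a product.

DEFINITION 2.2: A $\delta$*-perturbation* of $F$ is a sum $\tilde F=\sum_{j\in\Lambda}\tilde f_j$ in which each $\tilde f_j$ is lower semicontinuous, depends only on the coordinates in $N_j$, and satisfies $|\tilde f_j-f_j|\le\delta$ on $X$.

If $\tilde x$ minimizes $\tilde F$, then $F(\tilde x)\le\min F+2N\delta$. Hence
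$$\operatorname{dist}(\tilde x,M)\le(2N\delta/\mu)^{1/p}. \tag{2.3}$$
Our aim is to remove $N$ from this bound.

In Sections 2 and 3, $C$ denotes constants depending only on $(d,p,L,\mu)$. Put
$$\theta:=\tfrac12e^{-q}(2e)^{-d},\qquad \lambda:=\theta\mu/2 .$$
We call $y$ a *proximal step from $x$ for* $\tilde F$ if it minimizes $\tilde F+\lambda D_\Lambda(\cdot,x)$ on $X$. Such steps exist by compactness. The case $\delta=0$, $\tilde F=F$ is included.

For a finite set $S$, let $\partial S$ consist of the points of $S$ within distance $2$ of its complement.

LEMMA 2.3: *Let $y$ be a proximal step from $x$ for a $\delta$-perturbation of $F$. Put $c_0:=2\cdot3^d\max\{L,1\}$. Then for each $m\in M$ and each finite $S\subset\mathbb Z^d$,*
$$\mu E_S(y)+\lambda D_S(y,x)\le\lambda D_S(m,x)+c_0\sum_{i\in\partial S}|y_i-m_i|+c_0\delta|S| .$$

PROOF: Let $u$ agree with $y$ on $S$ and with $m$ elsewhere. Let $v$ agree with $m$ on $S$ and with $y$ elsewhere.

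If $N_j$ is contained in $S$ or disjoint from it, then $f_j(u)+f_j(v)=f_j(y)+f_j(m)$. Otherwise $N_j\cap S\subset\partial S$, and both $|f_j(u)-f_j(m)|$ and $|f_j(v)-f_j(y)|$ are at most $L\sum_{i\in N_j\cap S}|y_i-m_i|$. Each site lies in $3^d$ of the sets $N_j$, so
$$F(u)-F(m)\le F(y)-F(v)+c_0\sum_{i\in\partial S}|y_i-m_i| .$$
By (2.2), the left side is at least $\mu E_S(u)=\mu E_S(y)$.

At most $3^d|S|$ terms distinguish $y$ from $v$. Comparing these points in the proximal problem therefore gives
$$F(y)-F(v)\le\lambda D_S(m,x)-\lambda D_S(y,x)+c_0\delta|S| .$$
The two inequalities imply the assertion. ∎

We next average over $S$ to absorb the boundary term.

PROPOSITION 2.4: *Let $x,y$ be as in Lemma 2.3, and let $A\subset B$ be finite. Suppose $\eta:\mathbb Z^d\to[0,1]$ equals $1$ on $A$ and $0$ outside $B$, and put $\ell_i:=\eta_i-\min_{|k-i|\le2}\eta_k$. Then*
$$E_A(y)+\tfrac\theta4D_A(y,x)\le\theta E_B(x)+C\Big(\sum_i\ell_i^q+\delta|B|\Big).$$

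PROOF: Choose $m\in M$ with $D_B(x,m)=E_B(x)$, and put $w_i:=|y_i-m_i|$. We have
$$2^{-p}\sum_{i\in S}w_i^p\le\tfrac12D_S(y,x)+\tfrac12D_S(m,x).$$
Thus Lemma 2.3 gives, whenever $A\subset S\subset B$,
$$\mu E_A(y)+\tfrac\lambda2D_A(y,x)+\lambda2^{-p}\sum_{i\in S}w_i^p\le2\lambda E_B(x)+c_0\sum_{i\in\partial S}w_i+c_0\delta|B| .$$
Take $S=\{i:\eta_i^q>t\}$ and integrate over $0\le t<1$. The sum on the left becomes $\sum_i\eta_i^qw_i^p$. The set of $t$ for which $i\in\partial S$ has length
$$\eta_i^q-(\eta_i-\ell_i)^q\le q\eta_i^{q-1}\ell_i .$$
Since $(q-1)p=q$, Young's inequality gives
$$c_0q\,\eta_i^{q-1}\ell_iw_i\le\lambda2^{-p}\eta_i^qw_i^p+C\ell_i^q .$$
Cancel the terms containing $w$ and divide by $\mu$. ∎

For $t\ge0$ let $Q(o,t):=\{i:|i-o|\le e^t\}$, and define
$$W(x,t):=\max_{o\in\mathbb Z^d}E_{Q(o,t)}(x).$$
This measures how well $x$ can be matched on cubes when a different solution may be used on each cube. It is nondecreasing in $t$.

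COROLLARY 2.5: *Suppose $q\ge d$, and let $x,y$ be as in Lemma 2.3. For $t\ge0$ and $s\ge1$,*
$$\max\Big\{W(y,t),\ \tfrac\theta4\|y-x\|^p\Big\}\le\theta W(x,t+s)+C\Big(e^{-(q-d)t}s^{1-q}+\delta e^{d(t+s)}\Big).$$

PROOF: Put $R:=e^t$, $A:=Q(o,t)$ and $B:=Q(o,t+s)$. On $B\setminus A$ take $\eta_i:=1-s^{-1}\log(|i-o|/R)$. Then $\ell_i\le2/(s\max\{R,|i-o|\})$ on $B$, and $\ell_i=0$ outside $B$. Consequently
$$\sum_i\ell_i^q\le Cs^{-q}\Big(R^{d-q}+\sum_{R<n\le Re^s}n^{d-1-q}\Big)\le CR^{d-q}s^{1-q}.$$
Apply Proposition 2.4 and maximize over $o$. ∎

## 3. Stability of minimizing sets.

Throughout this section $q\ge d$. We shall show that each proximal step for $F$ multiplies by $e$ the radius on which a point resembles a solution.

To express this, let $\psi(u):=e^{du}$ for $u\ge0$. For $u<0$ let
$$\psi(u):=\begin{cases}1&\text{if }q>d,\\ (1-u)^{1-d}&\text{if }q=d.\end{cases}$$
For $t,\tau\ge0$ define
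$$\Phi(t,\tau):=e^{-(q-d)\tau}\psi(t-\tau),\qquad [x]_\tau:=\sup_{t\ge0}\frac{W(x,t)}{\Phi(t,\tau)} .$$
The last quantity is finite because $W\le N$ and $\Phi(t,\tau)\ge\Phi(0,\tau)>0$.

The function $\log\psi$ is nondecreasing, has Lipschitz constant $d$, and vanishes at $0$. It follows that
$$e^{dt-q\tau}\le\Phi(t,\tau),\qquad [x]_{\tau+1}\le e^q[x]_\tau . \tag{3.1}$$

LEMMA 3.1: *Let $y$ be a proximal step from $x$ for a $\delta$-perturbation of $F$, where $\delta\le e^{-q\tau}$ and $\tau\ge0$. Then*
$$[y]_\tau\le\tfrac12e^{-q}[x]_\tau+C,\qquad \|y-x\|^p\le C\big(1+[x]_\tau\big)\Phi(0,\tau).$$

PROOF: Given $t\ge0$, we find $t'\ge t$ and $s\ge1$ with
$$\max\big\{\Phi(t'+s,\tau),\ e^{-(q-d)t'}s^{1-q}\big\}\le(2e)^d\,\Phi(t,\tau). \tag{3.2}$$
If $t\ge\tau$ or $q>d$, take $t':=\max\{t,\tau\}$ and $s:=1$. Then $\Phi(t',\tau)=\Phi(t,\tau)\ge e^{-(q-d)\tau}$, and (3.2) follows.

Otherwise $q=d$ and $a:=\tau-t>0$. Take $t':=t$ and $s:=1+a/2$. Then
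$$s^{1-d}=\psi(-a/2)\le2^{d-1}\psi(-a),\qquad \psi(1-a/2)\le e^d\psi(-a/2),$$
which again gives (3.2).

By (3.1), $\delta e^{d(t'+s)}\le\Phi(t'+s,\tau)$. Corollary 2.5, applied at $t'$, now yields
$$\max\Big\{W(y,t),\ \tfrac\theta4\|y-x\|^p\Big\}\le\big(\theta(2e)^d[x]_\tau+C\big)\Phi(t,\tau).$$
The first assertion follows from the choice of $\theta$. For the second, take $t=0$. ∎

Put $\beta:=(d-1)^2/d-1$, which is positive for $d\ge3$, and define
$$\Omega(\tau):=\begin{cases}e^{-(q-d)\tau/p}&\text{if }q>d,\\ (1+\tau)^{-\beta}&\text{if }q=d\ge3.\end{cases}$$

PROPOSITION 3.2: *Suppose $q\ge d$ and $(d,p)\ne(2,2)$. Let $x^0\in X$, and for each $n$ let $x^{n+1}$ be a proximal step from $x^n$ for $F$. Then $x^n$ converges to some $m\in M$, and for all $\tau\ge0$ and $n\ge0$,*
$$\|x^n-m\|\le C\big(1+[x^0]_\tau\big)^{1/p}\,\Omega(\tau+n).$$

PROOF: Lemma 3.1 with $\delta=0$, together with (3.1), gives
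$$[x^{n+1}]_{\tau+n+1}\le\tfrac12[x^n]_{\tau+n}+C .$$
Hence $[x^n]_{\tau+n}\le[x^0]_\tau+C$ for all $n$, and
$$\|x^{n+1}-x^n\|\le C\big(1+[x^0]_\tau\big)^{1/p}\,\Phi(0,\tau+n)^{1/p}.$$
If $q>d$, the last factor is $e^{-(q-d)(\tau+n)/p}$. If $q=d$, then $d\ge3$ and $p=d/(d-1)$, and the factor is $(1+\tau+n)^{-1-\beta}$. Summation proves convergence to a point $m$, with the stated bound.

Comparing $x^{n+1}$ in its proximal problem with a solution that attains $E_\Lambda(x^n)$ gives $\mu E_\Lambda(x^{n+1})\le\lambda E_\Lambda(x^n)$. Since $\lambda<\mu$, we conclude that $m\in M$. ∎

Every point satisfies $[x]_0\le3^d$. Thus, when $q>d$, the iteration converges R-linearly in the maximum norm from any starting point, with constants independent of $N$.

THEOREM 3.3: *Let $F$ be a lattice problem with constants $(d,p,L,\mu)$, let $0<\delta\le1$, and let $\tilde x$ minimize a $\delta$-perturbation of $F$ on $X$. The following estimates hold with $C$ depending only on these four constants.*

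*(a) If $(d-1)p<d$, then*
$$\operatorname{dist}(\tilde x,M)\le C\delta^\gamma,\qquad \gamma:=\frac{d-(d-1)p}{p^2}.$$

*(b) If $(d-1)p=d$ and $d\ge3$, then*
$$\operatorname{dist}(\tilde x,M)\le C\big(1+\log(1/\delta)\big)^{-\beta}.$$

*(c) If $d=p=2$, then for each site $o$ there is an $m\in M$, which may depend on $o$, with*
$$|\tilde x_o-m_o|\le C\big(1+\log(1/\delta)\big)^{-1/2}.$$

PROOF: Put $\tau:=q^{-1}\log(1/\delta)$. The point $\tilde x$ is a proximal step from itself for $\tilde F$. Lemma 3.1 therefore gives $[\tilde x]_\tau\le\frac12[\tilde x]_\tau+C$, so $[\tilde x]_\tau$ is bounded by a constant.

Parts (a) and (b) follow from Proposition 3.2 with $x^0=\tilde x$ and $n=0$, since $(q-d)/(pq)=\gamma$. Part (c) follows from $W(\tilde x,0)\le C\Phi(0,\tau)=C/(1+\tau)$. ∎

When $M$ is a singleton, (c) is a stability estimate in the maximum norm. For a general $M$ in the plane, our bound on the $n$th proximal step is of order $n^{-1/2}$, which is not summable. The next section shows that stability does fail there.

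## 4. Failure of stability.

We begin with a convex example. It settles the range $(d-1)p>d$ and shows that the exponent $\gamma$ is best possible. It uses the flow generated by Pólya's urn, as in [5].

PROPOSITION 4.1: *Suppose $q\ne d$. There are $L,\mu,C$, depending only on $d$ and $p$, with the following property. For each even $R\ge2$, some lattice problem with constants $(d,p,L,\mu)$ and $M=\{0\}$ has a $CR^{-\max\{q,d\}}$-perturbation all of whose local minimizers satisfy*
$$\|x\|\ge\tfrac12\min\{1,R^{(d-q)/p}\}.$$

PROOF: Let $\Lambda$ consist of the nonnegative integer vectors with $n(i):=i_1+\dots+i_d\le R$. Put
$$w_i:=\binom{n(i)+d-1}{d-1}^{-1},\qquad \pi(i,i+\mathbf e_a):=\frac{i_a+1}{n(i)+d}\quad(1\le a\le d),$$
where the $\mathbf e_a$ are the unit vectors, and let $\pi$ vanish on other pairs. Then $\sum_k\pi(i,k)=1$, and $\sum_i\pi(i,k)w_i=w_k$ for $k\in\Lambda\setminus\{0\}$.

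Let $\nu:=\min\{1,R^{d-q}\}$. Take $X_0:=[0,\nu^{1/p}]$, and $X_i:=[0,\nu w_i]$ for $i\ne0$. The upper corner $\bar x$ of $X$ satisfies
$$\sum_i\bar x_i^p\le\nu+C\nu^p\sum_{n=1}^Rn^{-(d-1)(p-1)}\le C_1\nu .$$
Indeed, the last sum is bounded if $q<d$, and is $O(\nu^{1-p})$ if $q>d$.

Put $\mu:=1/(2C_1)$. Write $z_0:=\nu^{1/q}x_0$, and $z_i:=x_i$ for $i\ne0$. Define
$$F(x):=\mu\sum_ix_i^p+\sum_{k\in\Lambda\setminus\{0\}}\Big(z_k-\sum_i\pi(i,k)z_i\Big)_+,$$
$$\tilde F(x):=F(x)-\frac2R\sum_{R/2<n(i)\le R}x_i .$$
Conditions (2.1) and (2.2) hold with $M=\{0\}$ and constants independent of $R$. Each term has been changed by at most $C\nu R^{-d}=CR^{-\max\{q,d\}}$.

The sum of $z$ over any layer $\{n(i)=n\}$ is at most $z_0$ plus the second sum in $F$. Hence $\tilde F(x)\ge-z_0$ for all $x$. That second sum vanishes at $\bar x$, so $\tilde F(\bar x)\le-\nu/2$. Every minimizer therefore has $x_0\ge\frac12\nu^{1/p}$. By convexity there are no other local minimizers. ∎

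The planar example needs a large solution set. We shall require every dyadic interval of length $2^j$ in $[0,2^K)$ to contain a variable of value at least $j/K$. Every solution then has a variable equal to $1$. Yet that variable can be given up at little cost in the sum of squares, by raising one other variable at each level by $1/K$. A similar hierarchy appears in the cup-filling game of [2].

We first work on a tree. Fix $K\ge1$ and put $\varepsilon:=1/K$. The nodes are the dyadic intervals $P$ of integers in $[0,2^K)$. A node of length $2^j$ has *level* $j$ and *height* $h_P:=\varepsilon j$. Nodes of level $0$ are leaves. Each other node is called internal, and has a left child $P'$ and a right child $P''$.

For a function $b$ on the nodes define
$$V(b):=\sum_{P\text{ internal}}\Big[\big(b_P-\max\{b_{P'},b_{P''}\}\big)_++(h_P-b_P)_+\Big],$$
$$|b|_*^2:=\sum_{P\text{ leaf}}b_P^2+\varepsilon^2\sum_{P\text{ internal}}b_P^2 .$$
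In Lemma 4.2 and Theorem 4.3, constants $C$ are absolute.

LEMMA 4.2: *For each $b$ with values in $[0,1]$ there is a $b^*$ with values in $[0,1]$ such that $V(b^*)=0$ and $|b-b^*|_*^2\le C\varepsilon V(b)$.*

PROOF: Replacing $b$ by $\max\{b,h\}$ does not increase $V$, and moves $b$ by a squared distance at most $\varepsilon^2V(b)$. We may therefore assume $b\ge h$. Then $V:=V(b)=\sum v_P$, where $v_P:=(b_P-\max\{b_{P'},b_{P''}\})_+$.

First we lower $b$. Let $c=b$ on the leaves, and recursively put
$$c_P:=\min\big\{b_P,\ \max\{c_{P'},c_{P''}\}\big\}.$$
The difference $g:=b-c$ satisfies $0\le g_P\le v_P+g_{P'}+g_{P''}$. Its sum over each level is thus at most $V$. Since $g\le1$,
$$|b-c|_*^2\le\varepsilon^2KV=\varepsilon V. \tag{4.1}$$

Next we estimate the deficits $\Delta_P:=(h_P-c_P)_+$. Put $s_P:=b_P-\max\{c_P,h_P\}\ge0$. Both $\Delta$ and $s$ vanish on the leaves. For internal $P$, let $P^\circ$ be a child with the larger value of $b$. We claim that
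$$s_P+\min\{\Delta_P,\varepsilon\}\le s_{P^\circ}+v_P . \tag{4.2}$$
If $c_P=b_P$, the left side is zero. Otherwise $c_P=\max\{c_{P'},c_{P''}\}$, so
$$\max\{c_{P^\circ},h_{P^\circ}\}\le\max\{c_P,h_P-\varepsilon\}=\max\{c_P,h_P\}-\min\{\Delta_P,\varepsilon\}.$$
Together with $b_P\le b_{P^\circ}+v_P$, this proves (4.2). The map $P\mapsto P^\circ$ is injective, so summing (4.2) gives
$$\sum_P\min\{\Delta_P,\varepsilon\}\le V .$$

If $\Delta_P>\varepsilon$, then $c_P<b_P$, and both children have deficit at least $\Delta_P-\varepsilon$. Therefore $\sum_P(\Delta_P-\varepsilon)_+^2\le\frac12\sum_P\Delta_P^2$. In the unweighted Euclidean norm we obtain
$$|\Delta|_2\le(\varepsilon V)^{1/2}+2^{-1/2}|\Delta|_2,$$
and hence $|\Delta|_2^2\le12\varepsilon V$.

Finally we raise $c$. From each node $P$ follow a path $\Gamma_P$ to a leaf, always passing to a child with the larger value of $c$. The values of $c$ do not decrease along this path. Let $b^*$ be the pointwise maximum of $c$ and all the functions $h_P\mathbf 1_{\Gamma_P}$.

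For each of these functions, the value at an internal node is at most the larger value at its children. The same is then true of $b^*$. Also $b^*\ge h$, so $V(b^*)=0$. The path $\Gamma_P$ raises one leaf and at most $K$ internal nodes, each by at most $\Delta_P$. Thus
$$|b^*-c|_*^2\le(1+K\varepsilon^2)|\Delta|_2^2\le24\varepsilon V .$$
Combine this with (4.1). ∎

To place the tree in the plane, we spread a node of level $j$ over a rectangle with sides of order $2^j$ and divide its amplitude by $2^j$. In two dimensions this preserves, up to constants, both the sum of squares and the cost of a disagreement along a side.

THEOREM 4.3: *There are absolute constants $L,\mu>0$ with the following property. For each $K\ge1$ there is a piecewise linear lattice problem with constants $(2,2,L,\mu)$, with at most $2\cdot4^K$ sites and at most two real variables per site, such that:*

*(a) For each integer $0\le J<K$, some $4^{-J}$-perturbation has no local minimizer $x$ with $\operatorname{dist}(x,M)<1-J/K$.*

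*(b) Some $(1/K)$-perturbation, obtained by adding a linear function, has no local minimizer $x$ with $\operatorname{dist}(x,M)<1$.*

PROOF: To a node $P$ of level $j$ assign the rectangle
$$R_P:=P\times\{y\in\mathbb Z:2^{j-1}\le y<2^{j+1}\}.$$
For a leaf this is a single site. For $j\ge1$ it has $2^j$ columns and $\frac32 2^j$ rows. The union $\Lambda$ of the rectangles has fewer than $2\cdot4^K$ sites, and each site lies in at most two rectangles.

At each $i\in R_P$ place a variable $x_i^P=a_Pu^P(i)$ with $u^P(i)\in[0,1]$. Here $a_P:=1$ for leaves, and $a_P:=\varepsilon2^{-j}$ for internal nodes. Give $X_i$ the maximum metric in its variables $x_i^P$.

Let $T_P$ be the sum of $|u^P(i)-u^P(k)|$ over horizontally or vertically adjacent pairs in $R_P$. For internal $P$ let $\xi:=\max P'$, and put
$$U_P:=\sum_{2^{j-1}\le y<2^j}\Big(u^P(\xi,y)-\max\big\{u^{P'}(\xi,y),\,u^{P''}(\xi+1,y)\big\}\Big)_+,$$
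$$H_P:=2^{-j}\sum_{i\in R_P}\big(h_P-u^P(i)\big)_+ .$$
Define
$$F(x):=\sum_{P\text{ internal}}a_P\,(T_P+U_P+H_P).$$
Each elementary summand involves one site or two adjacent sites, and has Lipschitz constant at most $1$ in each variable $x_i^P$. Boundedly many summands involve any given site. Thus (2.1) holds with an absolute $L$.

We now verify (2.2). Let $b_P$ be the mean of $u^P$ on $R_P$. Join a site of $R_P$ to any other site by moving first along its row and then along a column. Averaging over the second site shows that $|u^P(i)-b_P|$ is at most the variation along the row of $i$ plus the mean variation of the columns. Hence, for every column of $R_P$,
$$\sum_{i\in\text{column}}|u^P(i)-b_P|\le\tfrac32T_P . \tag{4.3}$$
It follows that
$$2^{j-1}\big(b_P-\max\{b_{P'},b_{P''}\}\big)_+\le U_P+\tfrac32(T_P+T_{P'}+T_{P''}).$$
By convexity, $(h_P-b_P)_+\le2^{-j}H_P$. Since $T_P=0$ for leaves, summation gives
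$$\varepsilon V(b)\le CF(x). \tag{4.4}$$

Write $x(b)$ for the point with $u^P\equiv b_P$ for every $P$. By (4.3),
$$D_\Lambda(x,x(b))\le\sum_{P\text{ internal}}a_P^2\cdot\tfrac32\,2^jT_P\le\tfrac32F(x).$$
Take $b^*$ from Lemma 4.2. Internal nodes satisfy $a_P^2|R_P|=\frac32\varepsilon^2$, so (4.4) gives
$$D_\Lambda(x(b),x(b^*))\le\tfrac32|b-b^*|_*^2\le CF(x).$$
Also $F\ge0$ and $F(x(b^*))=0$. Therefore $M=\{F=0\}$, and (2.2) holds with an absolute $\mu$.

If $x\in M$, then $V(b)=0$ by (4.4). The root then has $b_P=1$, and every internal node with value $1$ has a child with value $1$. Thus *every point of $M$ has a leaf variable equal to $1$*.

For (a), delete the terms $H_P$ of level greater than $J$, and add $\frac12 4^{-J}$ times the sum of the leaf variables. Each deleted summand is at most $4^{-J-1}$, and there are at most two at a site. The result is a $4^{-J}$-perturbation.

Suppose some leaf variable of $x$ exceeds $J/K$. For $0<t\le1$, apply the map
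$$u\longmapsto u-t\,(u-J/K)_+$$
to all the numbers $u^P(i)$. This map takes $[0,1]$ into itself and is nondecreasing and nonexpansive. It therefore increases no $T_P$ or $U_P$. It leaves the remaining $H_P$ unchanged, and it strictly decreases the sum of the leaf variables. As $t$ can be arbitrarily small, $x$ is not a local minimizer. Every local minimizer consequently has all its leaf variables at most $J/K$, and so has distance at least $1-J/K$ from $M$.

For (b), observe that $F$ has Lipschitz constant $\varepsilon/2$ in each leaf variable. If we add $\varepsilon$ times their sum, all leaf variables vanish at every local minimizer. ∎

Given $\alpha\in(0,1)$, take $J=\lfloor\alpha K\rfloor$ in (a). The perturbation then has size at most $8N^{-\alpha}$, and the displacement is at least $1-\alpha$. By (2.3), errors of size $o(1/N)$ always give a displacement tending to zero. So for minimizing sets with quadratic growth in the plane, sparsity does not improve the exponent in the classical tolerance $1/N$.

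We can now state the classification.

THEOREM 4.4: *For $d\ge1$ and $p>1$, the following are equivalent.*

*(i) For all $L,\mu,r>0$ there is a $\delta>0$ such that, for every lattice problem with constants $(d,p,L,\mu)$, every minimizer of every $\delta$-perturbation lies within distance $r$ of $M$.*

*(ii) For all $L,\mu,r>0$ there is a $\delta>0$ such that every $\delta$-perturbation of every such problem has some local minimizer within distance $r$ of $M$.*

*(iii) $(d-1)p\le d$ and $(d,p)\ne(2,2)$.*

*If only problems with a unique minimizer are admitted, then (i) and (ii) are each equivalent to $(d-1)p\le d$.*

PROOF: Theorem 3.3(a,b) shows that (iii) implies (i). Since minimizers exist, (i) implies (ii). Statement (ii) fails when $(d-1)p>d$ by Proposition 4.1, and when $d=p=2$ by Theorem 4.3. For the last assertion, use also Theorem 3.3(c) and the fact that $M$ is a singleton in Proposition 4.1. ∎

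## 5. How to apply Theorem 3.3 to local minimization.

Consider the nonlinear program
$$\text{minimize }\ \varphi(x):=\sum_{j\in\Lambda}\varphi_j(x)\quad\text{subject to }\ g_j(x)\le0,\ \ x_j\in Y_j\quad(j\in\Lambda), \tag{5.1}$$
where each $Y_j$ is a closed convex subset of a Euclidean space. Several constraints at one site can be combined by taking their maximum.

To localize the problem, take open convex sets $G_i$ of diameter at most $1$. Put $G:=\prod G_i$ and $X_i:=Y_i\cap\operatorname{cl}G_i$. Let $M$ be the set of minimizers of $\varphi$ over the feasible points of $X$, and let $\varphi^*$ be the minimum value. Define $E_\Lambda$ using this $M$. We assume, for positive $L,\kappa,\mu,r$, that:

1) The functions $\varphi_j$ and $g_j$ satisfy (2.1) on $X$, and the $g_j$ are convex there.

2) Some $\hat x\in X$ has $g_j(\hat x)\le-\kappa$ for all $j$.

3) Every feasible $x\in X$ satisfies $\varphi(x)\ge\varphi^*+\mu E_\Lambda(x)$.

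4) Every point within distance $r$ of $M$ belongs to $G$.

Thus $M$ is a CLM set with respect to $G$. The objective may be nonconvex, and nothing is assumed about it outside $\operatorname{cl}G$.

THEOREM 5.1: *Assume 1)–4), and suppose $(d-1)p\le d$ and $(d,p)\ne(2,2)$. There are $\delta_0>0$ and $C$, depending only on $d,p,L,\kappa,\mu,r$, with the following property.*

*Let $0<\delta\le\delta_0$. Suppose $\tilde\varphi_j,\tilde g_j$ satisfy 1) and differ from $\varphi_j,g_j$ by at most $\delta$ on $X$. Then the minimizers of the perturbed program over $\operatorname{cl}G$ form a nonempty compact CLM set with respect to $G$. Each of them satisfies the applicable estimate (a) or (b) of Theorem 3.3.*

PROOF: Require $\delta_0\le\kappa/2$. We first localize the error bound of [9]. Choose $\vartheta\in(0,1)$ with $3^dL(\vartheta^{-1}-1)\le\kappa/4$. For $x\in X$ put
$$t_i:=\min\Big\{1,\ \frac4\kappa\max_k\vartheta^{|i-k|}g_k(x)_+\Big\},\qquad y_i:=(1-t_i)x_i+t_i\hat x_i .$$
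For $i\in N_j$ we have $|t_i-t_j|\le(\vartheta^{-1}-1)t_j$. Comparing $y$ with $(1-t_j)x+t_j\hat x$ gives
$$g_j(y)\le(1-t_j)g_j(x)_+-t_j\kappa/2+t_j\kappa/4\le0,$$
because either $t_j=1$ or $g_j(x)_+\le t_j\kappa/4$. Thus $y\in X$ is feasible, and
$$\sum_i|y_i-x_i|\le H\sum_jg_j(x)_+,\qquad H:=\frac4\kappa\sum_{i\in\mathbb Z^d}\vartheta^{|i|}.$$
We used only $g_j(\hat x)\le-\kappa/2$, so the same construction works for $\tilde g$.

Put $\sigma:=H(3^dL+p\mu)+1$ and $F:=\varphi+\sigma\sum_j(g_j)_+$. With respect to the metric $\sum_i|x_i-y_i|$, the functions $\varphi$ and $E_\Lambda$ have Lipschitz constants $3^dL$ and $p$. Applying 3) at $y$, we get
$$F(x)\ge\varphi^*+\mu E_\Lambda(x)+\sum_jg_j(x)_+ .$$
Hence $F$ is a lattice problem with minimizing set $M$ and constants $(d,p,(1+\sigma)L,\mu)$.

Define $\tilde F$ in the same way from the perturbed data. If $y$ is constructed from $x$ using $\tilde g$, then
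$$\tilde F(x)\ge\tilde F(y)+\sum_j\tilde g_j(x)_+ .$$
The minimizers of $\tilde F$ on $X$ are therefore feasible for the perturbed program, and they are exactly its minimizers over $\operatorname{cl}G$. They form a nonempty compact set.

Finally, $\tilde F$ is a $(1+\sigma)\delta$-perturbation of $F$. For small $\delta_0$, Theorem 3.3 gives the required estimate and places these minimizers within distance $r$ of $M$. By 4) they lie in $G$. ∎

For a problem indexed by time ($d=1$), every growth order $p>1$ is admissible. Quadratic growth then gives a displacement of order at most $\delta^{1/4}$, whatever the horizon.

When $d=p=2$, the same proof and Theorem 3.3(c) still keep the perturbed minimizers inside the product $G$. They need not remain near $M$, however. In Theorem 4.3, $M$ is also a CLM set with respect to the neighborhood $\{x:\operatorname{dist}(x,M)<\frac12\}$, and that neighborhood loses all its local minimizers.

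The product structure of $G$ is a restriction of our argument: it makes the two exchanged points in Lemma 2.3 admissible. For a singleton $M$ it costs nothing, since balls in the maximum norm are products. We have not proved the positive results when growth is assumed only within a fixed distance of a general $M$. Nor have we decided whether the planar exception can occur for convex problems, or whether the exponent $\beta$ is best possible.

## REFERENCES

[1] J. F. Bonnans and A. Shapiro, *Perturbation analysis of optimization problems* (Springer, New York, 2000).

[2] P. F. Dietz and D. D. Sleator, "Two algorithms for maintaining order in a list", in: *Proceedings of the 19th ACM Symposium on Theory of Computing* (1987) pp. 365–372.

[3] M. Giaquinta and E. Giusti, "On the regularity of the minima of variational integrals", *Acta Mathematica* 148 (1982) 31–46.

[4] D. Klatte, "On quantitative stability for non-isolated minima", *Control and Cybernetics* 23 (1994) 183–200.

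[5] D. A. Levin and Y. Peres, "Pólya's theorem on random walks via Pólya's urn", *American Mathematical Monthly* 117 (2010) 220–231.

[6] F. J. Luque, "Asymptotic convergence analysis of the proximal point algorithm", *SIAM Journal on Control and Optimization* 22 (1984) 277–293.

[7] F.-Y. Maeda, "A remark on parabolic index of infinite networks", *Hiroshima Mathematical Journal* 7 (1977) 147–152.

[8] P. Rebeschini and S. Tatikonda, "Locality in network optimization", *IEEE Transactions on Control of Network Systems* 6 (2019); arXiv:1509.06246.

[9] S. M. Robinson, "An application of error bounds for convex programming in a linear space", *SIAM Journal on Control* 13 (1975) 271–273.

[10] S. M. Robinson, "Local epi-continuity and local optimization", Technical Summary Report 2798, Mathematics Research Center, University of Wisconsin–Madison (1985); *Mathematical Programming* 37 (1987) 208–222.

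[11] S. Shin, M. Anitescu and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs", *SIAM Journal on Optimization* 32 (2022); arXiv:2101.03067.
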